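# Every low temperature is its own phase in expander codes with positive rate and independent checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly expanding low-density parity check (LDPC) codes with independent checks are spin glasses at low temperature, although their free energy is analytic. We show that this regime is a continuum of phases when phases are defined by two-way conversion with shallow circuits. Take any LDPC code on $n$ bits with positive rate, independent checks and positive code expansion. No classical or quantum circuit of two-site gates and depth at most $\frac13\log_2 n$ turns a low-temperature Gibbs state into a slightly hotter one. However small the temperature step, the output is wrong on a fixed fraction of the spins. The obstruction is the configurational entropy. At low temperature we prove that it is canonical and strictly increasing, and that the one-step replica symmetry breaking formula gives it exactly for regular, locally tree-like codes. On locally tree-like codes with checks of weight at least three, cooling is obstructed as well. If finite-depth local circuits can lower the temperature by any amount, as judged by local observables, then they can prepare the colder state from nothing. In this sense we classify these Gibbs states at all positive temperatures: there is one trivial phase above a threshold, and each temperature below it is a separate phase.

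## I. Introduction

A thermal phase is traditionally a region in which the free energy is analytic. A more recent definition puts two states in the same phase if shallow circuits of local channels convert each into the other [2]. The two definitions agree in many ordered phases in Euclidean space [3,4]. Spin glasses are a severe test of this agreement, because the valleys that carry the Gibbs weight are expected to be replaced whenever the temperature changes [5,6]. Can a well-chosen local operation follow this replacement? Or is it a change of phase?

Placke, Sommers, Breuckmann, Rakovszky and Khemani [1] provided a setting in which the question can be answered. They proved that strongly expanding LDPC codes without redundant checks have spin-glass order at low temperature, even though the free energy has no singularity. Their theorem bounds from below the configurational entropy of one particular decomposition of the Gibbs state. It does not compare two positive temperatures, and it leaves open whether the decomposition is the finest one and whether the cavity method describes it. The valleys have since been studied by cavity calculations and simulation [7]. Ref. [3] names a unified description of such phases on expander graphs as an open problem. The stability theorem of Ref. [4] does not apply, since it requires excitations to be locally removable.

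**We prove that, in the circuit sense, each low temperature of these models is a different phase.** All results concern LDPC codes with independent checks. The main contributions are:

- **The glass cannot be heated.** With positive rate and any positive code expansion, shallow circuits cannot raise a low temperature by a small amount. The graph may have short loops, and the gates need not respect it.
- **The glass cannot be cooled.** On locally tree-like codes with checks of weight at least three, finite-depth local circuits can cool to a given temperature only if they can reach it from a product state. Hence the trivial phase is the only one that contains more than one temperature.
- **The configurational entropy is intrinsic.** Under the assumptions of the first item, the low-temperature valleys form the finest Gibbs state decomposition, and their entropy measures the shared randomness needed for heating. On regular, locally tree-like codes it equals the cavity prediction.

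The closest earlier result is that of Xun, Masaoka, Cao and Watanabe [8]. They found temperatures that are inequivalent under local channels inside an analytic phase with a broken continuous symmetry. Here the spins are discrete, the heating obstruction survives extensive errors and all-to-all gates, and on tree-like codes both directions are excluded.

Clustering is a known obstruction to preparing a state *from nothing* by local means [9–11]. Our circuits start from a state that is already glassy. Counting clusters to obtain an invariant has a precedent in ergodic theory [12]. The cavity formula we establish is the one of Ref. [13]; at zero temperature, the clusters of random linear systems were already understood rigorously [14]. We use three standard tools: the counting of error clusters [15], the exchange of disagreement clusters between replicas [16], and the random-cluster identity [17].

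Sections II and III give the definitions. Section IV states the results and explains the mechanisms. Complete proofs are in Appendices A–D.

## II. Gibbs States and Their Phases

### A. Gibbs state decompositions

We follow Ref. [1]. A *decomposition* of a sequence of Gibbs states $\mu$ on $\mathbb F_2^n$ is a partition into components $\Omega_j$ and a remainder of weight $o(1)$. For some fixed $\eta>0$ it must satisfy
$$\mu(\partial_\eta\Omega_j)\le o(1)\,\mu(\Omega_j)$$
uniformly in $j$. Here $\partial_\eta\Omega$ consists of the configurations outside $\Omega$ within Hamming distance $\eta n$ of it. The *configurational entropy* of the decomposition is the Shannon entropy of its weights. Entropies $S$ and mutual informations $I$ are in bits, and TV is total variation distance.

### B. Circuits

A circuit acts on registers of arbitrary finite dimension. Of these, $n$ hold the input bits, and everything else starts in a fixed product state. Gates are arbitrary quantum channels, which include classical random updates. Gates in the same layer act on disjoint registers. At the end, $n$ registers are measured to give the output bits.

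The *light cone* of an output is the set of registers from which a sequence of gates leads to it. A circuit has *spread* at most $\ell$ if every light cone has at most $\ell$ registers and every register lies in at most $\ell$ light cones. Two-register gates with arbitrary connectivity and depth $D$ give spread at most $2^D$.

We use two standard facts. The law of a set of outputs depends only on the inputs and gates in their light cones. Given the input, sets of outputs with disjoint light cones are independent.

A circuit is *local* if it has one register per bit and each gate acts on one bit or on the bits of one parity check. Gates may vary from site to site.

### C. Local equivalence

Two bits are adjacent if they share a check. The ball $B_R(i)$ consists of the bits within distance $R$ of $i$, together with the checks containing a bit at distance less than $R$. Set
$$d_R(\mu,\mu')=\frac1n\sum_i \mathrm{TV}\big(\mu|_{B_R(i)},\,\mu'|_{B_R(i)}\big).$$

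**Definition.** Write $\mu\to\mu'$ if, for every $R$ and $\eta>0$, there is a $D$ such that for all large $n$ some local circuit $\mathcal N$ of depth $D$ has $d_R(\mathcal N\mu,\mu')\le\eta$. Two states are *locally equivalent* if $\mu\to\mu'$ and $\mu'\to\mu$. A state is *trivial* if it can be reached in this sense by circuits that ignore their input.

Our cooling theorem uses this standard of accuracy. Our heating theorem instead allows a fixed fraction of the output spins to be wrong. Both standards are weaker than closeness in TV, so both impossibility results also hold for TV.

## III. Classical Expander Codes

### A. The models

Let $H\in\mathbb F_2^{m\times n}$ be a family of parity check matrices whose rows and columns have weight at most $w$, where $w\ge2$. The energy is $E(x)=|Hx|$, and the Gibbs state is $\mu_T(x)\propto e^{-E(x)/T}$. We use the following hypotheses.

- **(H1) Expansion.** For some $0<\delta,\gamma\le1$, $|x|\le\delta n$ implies $|Hx|\ge\gamma|x|$.
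- **(H2) Independent checks.** $H$ has rank $m$.
- **(H3) Positive rate.** $n-m\ge rn$ for some $r>0$.
- **(H4) Tree-like geometry.** Every check has at least three bits. For each $R$, the fraction $\tau_n(R)$ of bits $i$ for which the Tanner graph of $B_R(i)$ is not a tree tends to zero.

Gallager codes with odd bit degree $w_b\ge3$ and check degree $w_c>w_b$ satisfy all four with high probability; see Ref. [18] and App. C of Ref. [1]. These are the diluted ferromagnetic multi-spin models.

Under (H2), a sample $X\sim\mu_T$ violates each check independently with probability
$$p(T)=\frac1{1+e^{1/T}},$$
and $X$ is uniform given its syndrome $HX$. We call violated checks *defects*.

### B. Valleys

Assume (H1), and set
$$\epsilon=\frac{\gamma\delta}{40},\qquad \rho=\frac{\epsilon}{4w}.$$
Call $x$ *low* if $E(x)\le\epsilon n$. By (H1), two low configurations are at distance either at most $\delta n/20$ or more than $\delta n$. They therefore fall into classes $\Omega_j$, the *valleys*.

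Choose in each valley a *bottom* $b_j$ of least energy. For any $x\in\mathbb F_2^n$, let $J(x)$ be the index of the nearest bottom, with a fixed rule for ties. Then
$$|x+b_j|\le\delta n/2\quad\Longrightarrow\quad J(x)=j.\tag{1}$$
Define $s_{\rm conf}(T)=S(J(X))/n$ for $X\sim\mu_T$. This depends on $n$.

## IV. A Continuum of Phases from Expansion

Throughout, $T_0>0$ is a constant depending only on $w,\delta,\gamma$. Temperatures are held fixed as $n\to\infty$.

**Theorem 1 (The configurational entropy).** Assume (H1)–(H3). Let $0<T<T'<T_0$ and $X\sim\mu_T$.

1. The valleys, apart from some of total weight $o(1)$, form a decomposition of $\mu_T$. In any other decomposition, the component containing $X$ equals a function of $J(X)$ with probability $1-o(1)$. Thus $s_{\rm conf}(T)$ is, up to $o(1)$, the largest configurational entropy density of any decomposition.
2. With $\pi_j=\Pr[J(X)=j]$, we have $-\frac1n\log_2\pi_{J(X)}-s_{\rm conf}(T)\to0$ in probability.
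3. $s_{\rm conf}(T')-s_{\rm conf}(T)\ge\frac r{2w}\,[p(T')-p(T)]-o(1)$.
4. If the code is also $(w_b,w_c)$-regular and satisfies (H4), then
$$\lim_{n\to\infty}s_{\rm conf}(T)=\frac{w_b}{w_c}I_{\rm check}-(w_b-1)I_{\rm bit}.\tag{2}$$

In Eq. (2), $I_{\rm bit}$ is computed in the free-boundary Gibbs state of the infinite regular tree. It is the limit, as $t\to\infty$, of the mutual information between one bit and all bits farther than $t$ from it. The quantity $I_{\rm check}$ is defined in the same way for the bits of one check. Equation (2) is the one-step replica symmetry breaking complexity at Parisi parameter one [13].

**Theorem 2 (No heating).** Assume (H1)–(H3), and let $0<T<T'<T_0$. Let $Y$ be the output of a circuit of spread at most $n^{1/3}$ on input $X\sim\mu_T$. For every coupling of $Y$ with $X'\sim\mu_{T'}$,
$$\Pr\big[\,|Y+X'|\le\rho n\,\big]\to0.\tag{3}$$

More generally, let the circuit be chosen as any function of $J(X)$ and of $\lfloor un\rfloor$ fair bits independent of $X$. Then Eq. (3) holds if $u<\liminf\,[s_{\rm conf}(T')-s_{\rm conf}(T)]$. If $u$ exceeds the corresponding $\limsup$, suitable circuits of depth one and a suitable coupling make the probability tend to one.

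**Theorem 3 (No cooling, and the classification).** Assume (H2) and (H4). There is a $T_*\in[0,\infty)$ such that, for positive temperatures:

1. $\mu_T$ is trivial if and only if $T\ge T_*$.
2. If $\mu_{T'}\to\mu_T$ for some $T'>T$, then $\mu_T$ is trivial.

Consequently, $\mu_T$ and $\mu_{T'}$ are locally equivalent if and only if $T=T'$ or $T,T'\ge T_*$. If (H1) also holds, then $T_*\ge T_0>0$.

At low temperature, the cooling obstruction extends to logarithmic depth for accurate circuits.

**Corollary 4.** Assume (H1), (H2), (H4), and $\tau_n(\lfloor a\log n\rfloor)\le n^{-a}$ for some $a>0$. Let $0<T<T_0$ and $T'>T$. There is a $c>0$ such that, for large $n$, no local circuit of depth at most $c\log n$ maps $\mu_{T'}$ to within $n^{-a}$ of $\mu_T$ in TV.

### A. Heating requires new valleys

Raising the temperature adds random defects. Positive rate forces a positive fraction of the checks to be places where an isolated defect cannot be removed by a few flips. A defect added at such a place remains visible at the bottom of the new valley. The valley label therefore records an extensive amount of the added randomness.

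### B. Shallow circuits cannot create valleys

Two samples from the same valley differ on small droplets, which can be exchanged between them. Within a valley, a small region is therefore nearly independent of everything outside a buffer around it. A shallow circuit preserves this property.

But the valley of a low-energy output can be read off from outside any small buffer. These two facts are compatible only if the output occupies a single valley. So the circuit acts as a function on valleys and cannot increase their number.

### C. Local cooling would build the glass from nothing

On a tree, deleting random checks and sampling the pieces independently is exactly the same as raising the temperature. Suppose a circuit could undo this. We could then alternate cutting with cooling, returning to the same state each time.

After a bounded number of rounds, the checks that were never cut no longer percolate. The procedure then needs initial samples only on small clusters, and these can be produced locally.

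### D. Comments and possible generalizations

The proof of Theorem 3(2) uses linearity only to compare the Gibbs state with the state on a tree. Consider any bounded-degree model on a finite alphabet with energies $\phi_a\in\{0,1\}$. Suppose the uniform average $v_a$ of $\phi_a$ is unchanged by conditioning on any one spin. The normalized Boltzmann factor is then
$$1-\vartheta_a(\phi_a-v_a),\qquad \vartheta_a=\frac{1-e^{-1/T}}{1-v_a(1-e^{-1/T})},$$
so random deletion again raises the temperature. The same proof applies whenever the Gibbs states at both temperatures converge locally to the free tree states. Under that condition it covers Potts antiferromagnets, not-all-equal satisfiability and the symmetrized Tanner–Ising models of Ref. [1] on tree-like graphs.

## V. Summary and Outlook

In expander codes with positive rate and independent checks, no two low temperatures can be converted into each other by shallow circuits, although the free energy is analytic. The configurational entropy distinguishes them. Under the tree-like hypothesis (H4), the separation extends to every temperature at which the state is nontrivial.

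Two questions are not settled here. We define $T_*$ by local preparability and do not prove that it equals the cavity glass temperature. We also do not exclude cooling on graphs with short loops, where the low-temperature inequivalence rests on the heating theorem alone.

## Appendix A: The Structure of the Valleys

### 1. Preliminaries

We identify binary vectors with their supports, and write $e_i$ and $e_a$ for unit vectors. A set of bits and a check *touch* if they intersect.

Put $\Delta=w^2$. A ball of radius $t$ has at most $\Delta^t$ bits. At most $(e\Delta)^t$ connected sets of $t$ bits contain a given bit, and each touches at most $wt$ checks. With $\lambda=e\Delta\,2^w p^{\gamma/4}$, a union bound gives
$$\Pr\big[\text{bit } i \text{ lies in a connected set of } t \text{ bits touching at least } \gamma t/4 \text{ defects}\big]\le\lambda^t.\tag{A1}$$

For a check $a$, consider all connected sets of at most $2/\gamma$ bits that touch $a$. Let $N_a$ be the set of checks that they touch. Then $a\in N_a$, and $|N_a|\le M$ for a constant $M=M(w,\gamma)$.

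Choose $T_0$ so that for all $T<T_0$,
$$p<\gamma\rho/4,\qquad \lambda\le\min\{\Delta^{-5},\,1/(20Mw)\}.$$
In particular $p<\epsilon/32$. Except with probability $e^{-\Omega(n)}$, a Gibbs sample satisfies
$$E(X)\le\gamma\rho n/2\le\epsilon n/4.\tag{A2}$$

Write $\mathrm{dep}(Y;Y'\mid V)$ for the expected TV distance between the joint law of $(Y,Y')$ given $V$ and the product of its marginals. For a set $A$ of bits, let $\mathrm{out}(A,t)$ be the set of bits at distance more than $t$ from $A$.

### 2. Exchanging droplets

Fix a set $K$ of bits, possibly empty, and let $V=(J(X),X_K)$. Let $\tilde X$ be an independent copy of $X$ conditionally on $V$. The event $\mathcal G=\{E(X)+E(\tilde X)\le\epsilon n\}$ has probability $1-e^{-\Omega(n)}$.

On $\mathcal G$, call the connected components of $X+\tilde X$ *droplets*. Let $C_i$ be the droplet containing $i$. Set $C_i=\emptyset$ if there is none or if $\mathcal G$ fails.

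**Lemma A.1.** Let $A$ be a set of bits, possibly depending on $V$, and let $t\ge1$.

1. $\Pr[|C_i|\ge t]\le4\lambda^t$.
2. With $Z=\bigcup_{i\in A}C_i$, the configuration $X+Z$ has the same law as $X$ given $V$.
3. If $A$ is fixed, then
$$\mathrm{dep}(X_A;X_{\mathrm{out}(A,t)}\mid V)\le4|A|\lambda^t+e^{-\Omega(n)}.$$
If $A$ depends on $V$, this holds with $n$ in place of $|A|$.

*Proof.* (1) On $\mathcal G$ both samples lie in one valley, so each droplet $z$ has $|z|\le\delta n/20$ and hence $|Hz|\ge\gamma|z|$. A check touches at most one droplet. Every check in $Hz$ is therefore a defect of exactly one of the samples. So $z$ touches at least $\gamma|z|/2$ defects of one of them. Both samples have law $\mu_T$. Sum Eq. (A1) over the two samples and all sizes at least $t$.

(2) Fix the value of $V$. On pairs in $\mathcal G$, consider the map $(x,\tilde x)\mapsto(x+Z,\tilde x+Z)$. On the bits of each check it either exchanges the two configurations or does nothing, so it preserves the total energy. The new configurations are therefore low. They lie within $\delta n/20$ of the old ones, hence in the same valley, and they are unchanged on $K$. The map preserves $x+\tilde x$, so it is an involution. Extended by the identity off $\mathcal G$, it preserves the conditional law of the pair.

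(3) On $\mathcal G$, $X+Z$ agrees with $\tilde X$ on $A$. If every droplet meeting $A$ has fewer than $t$ bits, it also agrees with $X$ on $\mathrm{out}(A,t)$. By (2), this couples the conditional joint law to the product law. Part (1) and a union bound control the probability of failure. ∎

### 3. Proof of Theorem 1(1)

The sets $\partial_{\delta/4}\Omega_j$ are disjoint and contain no low configuration. Their total weight is thus at most $q=\Pr[X\text{ is not low}]=e^{-\Omega(n)}$. The valleys with $\mu_T(\partial_{\delta/4}\Omega_j)>\sqrt q\,\mu_T(\Omega_j)$ have total weight at most $\sqrt q$. The others form a decomposition. By Fano's inequality its entropy is $S(J(X))+o(n)$.

Now take any decomposition, with width $\eta$ and label function $J^\sharp$. The union of its boundaries has weight $o(1)$. Divide the bits into $L$ nearly equal blocks. Take $K=\emptyset$, and obtain $X^{(l)}$ from $X$ by flipping all droplets that meet the first $l$ blocks. By Lemma A.1(2), each $X^{(l)}$ has law $\mu_T$. On $\mathcal G$ the sequence runs from $X$ to $\tilde X$.

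Step $l$ has length at most the sum of $|C_i|$ over block $l$. By Lemma A.1(1) and Minkowski's inequality, this sum has second moment $O(n^2/L^2)$. So some step exceeds $\eta n$ with probability $O(1/(L\eta^2))$. A sequence with shorter steps can leave a component only by visiting its boundary. Hence
$$\Pr[J^\sharp(X)\ne J^\sharp(\tilde X)]\le O\big(1/(L\eta^2)\big)+L\cdot o(1).$$
Let $n\to\infty$ and then $L\to\infty$. Two conditionally independent copies of $J^\sharp(X)$ agree with probability $1-o(1)$. So $J^\sharp(X)$ equals its most likely value given $J(X)$ with probability $1-o(1)$. Fano's inequality gives $S(J^\sharp(X))\le S(J(X))+o(n)$. ∎

### 4. Proof of Theorem 1(2)

Let $\Phi(x)$ be the Gibbs weight of the Hamming ball of radius $\delta n/4$ around $x$:
$$\Phi(x)\propto\sum_{|z|\le\delta n/4}e^{-|Hx+Hz|/T}.$$
This is a function of the syndrome. Changing one syndrome bit changes $\ln\Phi$ by at most $1/T$. The syndrome bits are independent, so McDiarmid's inequality shows that $\frac1n\log_2\Phi(X)$ concentrates.

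For $x\in\Omega_j$, Eq. (1) gives $\mu_T(\Omega_j)\le\Phi(x)\le\pi_j$. The labels with $\mu_T(\Omega_j)<\pi_j/2$ have total probability at most $2q$. Thus $-\frac1n\log_2\pi_{J(X)}$ concentrates too. It is bounded, since $\pi_j\ge2^{-n}e^{-n/T}$. It therefore concentrates at its mean, which is $s_{\rm conf}(T)$. ∎

### 5. Proof of Theorem 1(3)

Call a check $a$ *pinned* if there is no $z$ with $|z|\le2/\gamma$ and $Hz=e_a$.

*There are at least $rn/w$ pinned checks.* For each unpinned check choose such a vector $z_a$, and define the linear map
$$Px=x+\sum_{a\text{ unpinned}}(Hx)_a\,z_a.$$
If bit $i$ lies in no pinned check, then $Pe_i$ is a codeword of weight at most $1+2w/\gamma$. By (H1) it vanishes for large $n$. But $P$ is the identity on $\ker H$, so its rank is at least $rn$. Hence at least $rn$ bits lie in pinned checks.

*Coupling the temperatures.* Write $p=p(T)$, $p'=p(T')$ and $\alpha=(p'-p)/(1-2p)$, so that $p'-p\le\alpha\le p'$. Let $\xi\in\mathbb F_2^m$ have independent entries of mean $\alpha$, independent of $X\sim\mu_T$. Using (H2), fix a function $v$ with $Hv(\xi)=\xi$. Then $X'=X+v(\xi)$ has law $\mu_{T'}$.

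Let $b=b_{J(X')}$. When $X$ and $X'$ are both low, Eq. (1) gives $J(X)=J(b+v(\xi))$. By Fano's inequality,
$$S(J(X))=S(J(X)\mid\xi)\le S(J(X')\mid\xi)+o(n).$$
Since the entries of $\xi$ are independent,
$$S(J(X'))-S(J(X))\ge I(\xi;J(X'))-o(n)\ge\sum_aI(\xi_a;J(X'))-o(n).\tag{A3}$$

*Reading a defect from the bottom.* Suppose $X'$ is low, and let $z$ be a connected component of $X'+b$. Then $E(b+z)\ge E(b)$, since otherwise $b+z$ would be a lower point of the same valley. So $b$ violates at most half of the checks in $Hz$, and $X'$ violates the rest. Thus $z$ touches at least $\gamma|z|/2$ defects of $X'$.

Fix a pinned check $a$. Let $Q_a$ be the event that no connected set $z$ touching $N_a$ touches at least $\gamma|z|/4$ defects of $X'$ other than $a$. This event is independent of $\xi_a$. By Eq. (A1) at temperature $T'$, it fails with probability at most $2Mw\lambda\le1/10$. Taking $z$ to be a single bit shows that, on $Q_a$, the only possible defect of $X'$ in $N_a$ is $a$.

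Assume that $Q_a$ holds and $X'$ is low. Let $z$ be a component of $X'+b$ touching $N_a$, and suppose it touches $h$ defects of $X'$ other than $a$. If $h\ge1$, then $2h\ge h+1\ge\gamma|z|/2$, contrary to $Q_a$. So $h=0$. It follows that $a$ is a defect, that $z$ touches $a$, and that $|z|\le2/\gamma$. There is at most one such component, and it has $Hz\subseteq N_a$.

If $a$ is not a defect of $X'$, then $Hb$ therefore vanishes on $N_a$. If it is, then $Hb$ restricted to $N_a$ equals $e_a$ or $e_a+Hz$. Both are nonzero because $a$ is pinned.

Let $\chi_a$ indicate that $b$ has a defect in $N_a$. It is a function of $J(X')$, and we have shown that $\chi_a=(HX)_a+\xi_a$ on the event above. Conditionally on either value of $\xi_a$, the probability that $\chi_a\ne\xi_a$ is at most $p+1/10+o(1)\le1/4$. Pinsker's inequality gives
$$I(\xi_a;\chi_a)\ge\frac{\alpha(1-\alpha)}{2\ln2}\ge\frac\alpha2.$$
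Summing over pinned checks in Eq. (A3) proves the claim. ∎

## Appendix B: No Heating

**Lemma B.1 (A single valley).** Assume (H1) and (H2). Let $Y\in\mathbb F_2^n$ and $V$ be random. Suppose that each set $A$ of at most $w$ bits has a buffer $W_A\supseteq A$, possibly depending on $V$, such that
$$|W_A|=o(n),\qquad \mathrm{dep}(Y_A;Y_{W_A^c}\mid V)=o(1),$$
with uniform bounds. Then there is a function $y^*(V)$ with
$$\Pr\big[E(Y)\le\epsilon n/2\ \text{ and }\ |Y+y^*(V)|>\delta n/10\big]\to0.$$

*Proof.* Let $y_i^*$ be the more likely value of $Y_i$ given $V$. For each check $a$, all but $o(n)$ checks avoid its buffer. Summing conditional covariances gives $\mathbb E\,\mathrm{Var}(E(Y)\mid V)=o(n^2)$. In the same way, $\mathbb E\,\mathrm{Var}(|Y+y^*|\mid V)=o(n^2)$.

Let $\mathcal V$ be the event $\mathbb E[E(Y)\mid V]\le3\epsilon n/4$. By Chebyshev's inequality,
$$\Pr[\mathcal V^c,\ E(Y)\le\epsilon n/2]\to0,\qquad\Pr[\mathcal V,\ Y\text{ is not low}]\to0.\tag{B1}$$

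Set the bits of $Y$ in $W_{\{i\}}$ to zero, and let $g_i$ be the $i$th bit of the bottom nearest to the result. If $Y$ is low and $n$ is large, Eq. (1) gives $g=b_{J(Y)}$. In that case $|Y+g|\le\delta n/20$.

Given $V$, the bit $g_i$ depends only on the outputs outside $W_{\{i\}}$, so it is nearly independent of $Y_i$. A guess independent of $Y_i$ errs at least as often as $y_i^*$. Therefore
$$\mathbb E\big[|Y+y^*|\,\big|\,V\big]\le\frac{\delta n}{20}+n\Pr[Y\text{ is not low}\mid V]+\mathcal E(V),$$
where $\mathcal E(V)\ge0$ has mean $o(n)$. On $\mathcal V$, the last two terms are $o(n)$ in probability by Eq. (B1). Chebyshev's inequality now gives $\Pr[\mathcal V,\ |Y+y^*|>\delta n/10]\to0$. Combine this with the first limit in Eq. (B1). ∎

**Proof of Theorem 2.** By Theorem 1(3), the first statement is the case $u=0$ of the second. Let $U$ be the shared random bits and put $V=(J(X),U)$. Given $V$, the circuit is fixed, and the law of $X$ is its law given $J(X)$.

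*Constructing buffers.* Put $\ell=n^{1/3}$ and $t=\lceil\frac14\log_\Delta n\rceil$. For a set $A$ of at most $w$ outputs, let $\Lambda$ be the union of their light cones. Let $A'$ be the set of input bits in $\Lambda$. Let $W_A$ consist of the outputs whose light cones meet $\Lambda$ or contain an input bit within distance $t$ of $A'$. Then
$$|W_A|\le\ell\,(w\ell+w\ell\Delta^t)=O(n^{11/12}).$$

Given $X$ and $V$, the outputs $Y_A$ and $Y_{W_A^c}$ are independent. Their laws depend on $X$ only through $X_{A'}$ and $X_{\mathrm{out}(A',t)}$ respectively. Channels contract TV, so Lemma A.1(3) gives
$$\mathrm{dep}(Y_A;Y_{W_A^c}\mid V)\le4n\lambda^t+e^{-\Omega(n)}=O(n^{-1/4}).$$
Thus Lemma B.1 applies.

*Counting valleys.* Extend the given coupling of $Y$ and $X'$ to include $V$. Suppose that $|Y+X'|\le\rho n$ and that $X'$ satisfies Eq. (A2). Then $E(Y)\le\epsilon n/4+w\rho n=\epsilon n/2$. Outside an event of probability $o(1)$, it follows that
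$$|y^*(V)+b_{J(X')}|\le\frac{\delta n}{10}+\rho n+\frac{\delta n}{20}\le\frac{\delta n}2.$$
By Eq. (1), $J(X')=J(y^*(V))$.

By Theorem 1(2), $V$ lies with probability $1-o(1)$ in a fixed set of size $2^{n(s_{\rm conf}(T)+u+o(1))}$. Its image under $V\mapsto J(y^*(V))$ is no larger. By Theorem 1(2) at $T'$, the probability that $J(X')$ lies in this image is at most
$$o(1)+2^{n(s_{\rm conf}(T)+u-s_{\rm conf}(T')+o(1))}.$$
This tends to zero, which proves Eq. (3).

*Sharpness.* Suppose $u$ exceeds the $\limsup$. All but $o(1)$ of the law of $V$ lies on values of probability at most $2^{-n(s_{\rm conf}(T)+u-o(1))}$. All but $o(1)$ of the law of $J(X')$ lies on $2^{n(s_{\rm conf}(T')+o(1))}$ labels.

Assign these values of $V$ to these labels greedily, never exceeding the probability of a label. Either all the values get assigned, or each label falls short by less than the probability of one value. In both cases we obtain a function $f$ such that $f(V)$ and $J(X')$ are within $o(1)$ in TV.

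Let the circuit write down $b_{f(V)}$, and couple $f(V)$ to $J(X')$ optimally. Equation (A2) and (H1) give $|X'+b_{J(X')}|\le2E(X')/\gamma\le\rho n$ with high probability. ∎

## Appendix C: No Cooling

### 1. Gibbs states on forests

Let $G$ be the Tanner graph. All graphs below contain every bit of each of their checks. Put $\theta=\tanh(1/2T)=1-2p$, and let $\sigma_a=\pm1$ be the product of the spins $(-1)^{x_i}$ in check $a$. On a finite forest $F$ with $|F|$ bits, the Gibbs state is
$$\nu_T^F(x)=2^{-|F|}\prod_{a\in F}(1+\theta\sigma_a).$$
Summing out leaves shows that its marginal on a subtree $C$ is $\nu_T^C$.

For $T'>T$, define $\kappa$ by $\theta(T')=(1-\kappa)\theta(T)$. Obtain $F'$ from $F$ by deleting each check independently with probability $\kappa$, keeping all bits. Averaging the product gives
$$\mathbb E\,\nu_T^{F'}=\nu_{T'}^F.\tag{C1}$$

Let $\zeta(R)$ be the average over $i$ of $\mathrm{TV}(\mu_T|_{B_R(i)},\nu_T^{B_R(i)})$, where a ball that is not a tree contributes 1. It is nondecreasing in $R$. When two temperatures are involved, we take the larger value.

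**Lemma C.1.** Under (H2) and (H4), for every $t\ge1$,
$$\zeta(R)\le\tau_n(R+t)+2^{\Delta^R}\theta^{2^t-1}.$$
In particular, $\zeta(R)\to0$ for fixed $R$ and $T>0$.

*Proof.* Suppose $B_{R+t}(i)$ is a tree, and let $A$ be a set of bits in $B=B_R(i)$. Under $\mu_T$, the product of the spins in $A$ has mean $\theta^{|y|}$ if $A=H^{\mathsf T}y$, and mean zero if there is no such $y$. Under $\nu_T^B$ the same holds with $y$ restricted to the checks of $B$.

The means can differ only if $y$ has a nonzero part $y_1$ outside $B$. Then $H^{\mathsf T}y_1$ is supported in $B$, and it is nonzero by (H2). So $y_1$ contains a check hanging from a bit at distance $R$. This check has at least two further bits. They lie outside $B$, so each must belong to another check of $y_1$. Continuing through the tree gives $|y_1|\ge2^t-1$.

Each Fourier coefficient therefore differs by at most $\theta^{2^t-1}$, and there are at most $2^{\Delta^R}$ of them. ∎

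### 2. Iterating a cooling circuit

**Proposition C.2.** Let $T'>T$, and choose $K\ge1$ with $\Delta(1-\kappa)^K\le1/2$. Let $\mathcal N_1,\dots,\mathcal N_K$ be local circuits of depths $D_1,\dots,D_K$. Given $R$, put $R_j=R+D_{j+1}+\dots+D_K$ for $0\le j\le K$. For every $L\ge1$ there is a local circuit without input, of depth at most $\sum_jD_j+O_w(L)$, whose output law $\mathcal S$ satisfies
$$d_R(\mathcal S,\mu_T)\le\sum_{j=1}^K\Delta^{R_j}d_{R_j}(\mathcal N_j\mu_{T'},\mu_T)+\Delta^{R_0}\Big[2^{-L}+(2K+2)\,\zeta(R_0+L)\Big].\tag{C2}$$

*Proof. Step 1: graphs over $G$.* Call a finite Tanner graph $F$ a *graph over $G$* if it comes with a map to $G$ that has two properties. The bits of each check map bijectively onto the bits of its image. Distinct checks at one bit have distinct images.

A local circuit on $G$ can be run on $F$: every bit and check performs the gates of its image. Gates within a layer remain disjoint.

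Define $F^{+D}$ by repeating the following operation $D$ times. At each bit, attach a new copy of every check that is present at its image but missing at the bit, using fresh bits for the other positions. The backward light cone of $F$ in a circuit of depth $D$ is then complete in $F^{+D}$. If $F$ is a tree, it embeds in the universal covering tree of its component of $G$, and $F^{+D}$ is its $D$-neighborhood there.

*Step 2: the procedure.* Let $\mathcal S_0(F)$ sample the Gibbs state of $F$ at temperature $T$. Define $\mathcal S_j(F)$ recursively:

1. Form $F^{+D_j}$.
2. Delete each of its checks independently with probability $\kappa$, obtaining $F'$.
3. Run $\mathcal S_{j-1}(F')$.
4. Use the result as input to $\mathcal N_j$, run on $F^{+D_j}$, and keep the outputs on $F$.

Different components are processed independently.

If $C$ is a subtree of a forest $F$, then $\mathcal S_j(F)$ restricted to $C$ has the law of $\mathcal S_j(C)$. This holds for $j=0$. For the inductive step, the output on $C$ involves only the subtree $C^{+D_j}$. Each component of $F'$ meets that subtree in at most one component of $C'$, so the inductive hypothesis applies component by component.

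*Step 3: the error on a tree.* For a forest $F$, put $\mathrm{err}_j(F)=\mathrm{TV}(\mathcal S_j(F),\nu_T^F)$, so that $\mathrm{err}_0=0$. By Eq. (C1), the input to $\mathcal N_j$ is within $\mathbb E\,\mathrm{err}_{j-1}(F')$ of $\nu_{T'}^{F^{+D_j}}$. Hence
$$\mathrm{err}_j(F)\le\mathbb E\,\mathrm{err}_{j-1}(F')+\sum_C\mathrm{TV}\Big(\big(\mathcal N_j\nu_{T'}^{C^{+D_j}}\big)\big|_C,\ \nu_T^C\Big),$$
where $C$ ranges over the components of $F$.

Start from $F=B_R(i)$, and suppose $B_{R_0}(i)$ is a tree. The forest passed to $\mathcal S_j$ has at most $\Delta^{R_j}$ bits. Each of its components is a copy of a subtree of $B_{R_j}(i)$. Restriction contracts TV, so
$$\mathrm{err}_K(B_R(i))\le\sum_{j=1}^K\Delta^{R_j}\,\mathrm{TV}\Big(\big(\mathcal N_j\nu_{T'}^{B_{R_{j-1}}(i)}\big)\big|_{B_{R_j}(i)},\ \nu_T^{B_{R_j}(i)}\Big).\tag{C3}$$
Replace the two tree states by $\mu_{T'}$ and $\mu_T$, sum over these $i$, and divide by $n$. The $j$th TV distance then contributes at most $d_{R_j}(\mathcal N_j\mu_{T'},\mu_T)+2\zeta(R_0)$.

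*Step 4: implementation on $G$.* Consider $\mathcal S_K(G)$. Every added vertex descends from a tree attached at a single original bit. Let the register of that bit simulate all such vertices, including their coins and gates. The $K$ coins of each original check can be tossed and shared in $O_w(1)$ layers. The circuits $\mathcal N_j$ then take $\sum_jD_j$ layers in total.

It remains to implement $\mathcal S_0$. A component at that level is either stored in one register or is a *cluster* with trees attached. A cluster is a set of original bits connected by original checks that survived all $K$ deletions. In $O_w(L)$ layers, each cluster of diameter at most $2L$ can send its description to its lowest-numbered bit, which samples the component and distributes the result. Components with larger clusters are set to zero. This defines $\mathcal S$.

Suppose $\hat B=B_{R_0+L}(i)$ is a tree. The output on $B_R(i)$ involves only the initial samples stored in $B_{R_0}(i)$. A path of $L$ surviving checks starts in $B_{R_0}(i)$ with probability at most
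$$\Delta^{R_0}\big[\Delta(1-\kappa)^K\big]^L\le\Delta^{R_0}2^{-L}.$$
If there is no such path, all relevant clusters are sampled exactly and avoid the outermost bits of $\hat B$. Using the same coins, the output on $B_R(i)$ then has the same conditional law as under $\mathcal S_K(\hat B)$.

By Step 2, the marginal of $\mathcal S$ on $B_R(i)$ is thus within $\Delta^{R_0}2^{-L}$ of $\mathcal S_K(B_R(i))$. Now use Eq. (C3). The bits for which $\hat B$ is not a tree cost at most $\zeta(R_0+L)$. Replacing $\nu_T^{B_R(i)}$ by $\mu_T$ costs at most $\zeta(R)$. This gives Eq. (C2). ∎

### 3. Proof of Theorem 3

*Cooling implies triviality.* Suppose $\mu_{T'}\to\mu_T$, and fix $R$ and $\eta$. Choose the circuits in the order $\mathcal N_K,\dots,\mathcal N_1$. The radius $R_j$ is already fixed when $\mathcal N_j$ is chosen, so we can make the $j$th summand in Eq. (C2) at most $\eta/2K$. Then take $L$ large, and finally $n$ large. Lemma C.1 gives $d_R(\mathcal S,\mu_T)\le\eta$.

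*Triviality passes to higher temperatures.* Let $T'>T$, and let $\mathcal N$ be a circuit of depth $D$ without input. Delete each check of $G$ with probability $\kappa$, obtaining $G'$. Run $\mathcal N$ on $(G')^{+D}$ and keep the original bits. This is a local circuit of bounded depth, as in Step 4.

If $B_{R+D}(i)$ is a tree, the components of $B_R(i)\cap G'$ have disjoint $D$-neighborhoods in $(G')^{+D}$. Each is a copy of the corresponding neighborhood in $G$. The outputs on these components are therefore independent, with the marginals that $\mathcal N$ has on $G$. By Eq. (C1), the $d_R$ distance of the output from $\mu_{T'}$ is at most
$$\Delta^R\big[d_R(\mathcal N,\mu_T)+\zeta(R)\big]+2\zeta(R+D).$$
So $\mu_{T'}$ is trivial whenever $\mu_T$ is.

*The threshold.* If $\Delta\theta(T)\le1/2$, keep each check with probability $\theta(T)$ and sample a uniform ground state on each cluster of diameter at most $2L$. Equation (C1), applied from zero temperature, and the path count in Step 4 show that $\mu_T$ is trivial. So the infimum $T_*$ of the trivial temperatures is finite.

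Equation (C1) also gives $d_R(\mu_T,\mu_{T'})\le w\Delta^R\kappa+2\zeta(R)$. Letting $T'$ decrease to $T_*$ shows that $\mu_{T_*}$ is trivial if $T_*>0$. This proves parts 1 and 2. The classification follows, since a trivial state can be reached from any state by discarding the input.

*Low temperatures are nontrivial.* Assume (H1) and $T<T_0$. Suppose a local circuit of depth $D$ without input produces $Y$, whose law is within $\eta=\epsilon/(32w)$ of $\mu_T$ in $d_1$. Lemma B.1 applies with constant $V$, taking $W_A$ to be the $2D$-neighborhood of $A$.

The mean energy of $Y$ is at most $(p+w\eta)n\le\epsilon n/16$. By Markov's inequality, $E(Y)\le\epsilon n/2$ with probability at least $7/8$. Hence, for a fixed string $y^*$,
$$\mathbb E|Y+y^*|\le\big(\tfrac1{10}+\tfrac18+o(1)\big)n.$$
By Lemma C.1, however, the one-bit marginals of $Y$ are on average within $\eta+o(1)$ of uniform. So $\mathbb E|Y+y^*|\ge(\frac12-\eta-o(1))n$, a contradiction. Thus $T_*\ge T_0$. ∎

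### 4. Proof of Corollary 4

Apply Lemma C.1 with $t=\lfloor(a/2)\log n\rfloor$. For a small constant $c_1>0$, it gives $\zeta(R)\le2n^{-a}$ for all $R\le c_1\log n$.

Suppose a circuit as in the statement exists for infinitely many $n$. Use it for every $\mathcal N_j$ in Proposition C.2, with $R=1$ and $L=\lceil c_2\log n\rceil$. Choose first $c_2$ and then $c$ sufficiently small. The right side of Eq. (C2) is then $o(1)$, and the depth $D$ of $\mathcal S$ satisfies $\Delta^{2D}=o(n)$. The last part of the preceding proof applies unchanged and gives a contradiction. ∎

## Appendix D: The Cavity Formula

We prove Theorem 1(4). Write $J=J(X)$, and let $X_a$ denote the bits of check $a$.

### 1. A valley acts as a boundary condition

Fix $t$, a bounded set $A$ of bits, and any set $K$ of bits. Put $O=\mathrm{out}(A,t)$. By Lemma A.1(3), conditioning on $X_O$ in addition to $(J,X_K)$ changes the law of $X_A$ by at most $4|A|\lambda^t+o(1)$ in expected TV.

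By Eq. (1), $X_O$ determines $J$ whenever $X$ is low. Dropping $J$ from the conditioning therefore costs a further $o(1)$. Uniformly in $K$,
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(X_A\mid J,X_K),\ \mathrm{law}(X_A\mid X_O,X_K)\big)\le4|A|\lambda^t+o(1).\tag{D1}$$

Take $K=\emptyset$. By the Markov property, $S(X_A\mid X_O)$ depends only on the marginal of $\mu_T$ within distance $t+1$ of $A$. Apply Lemma C.1, and let $n\to\infty$ and then $t\to\infty$. On average over bits and checks,
$$S(X_i\mid J)\to1-I_{\rm bit},\qquad S(X_a\mid J)\to w_c-1+h_2(p)-I_{\rm check},\tag{D2}$$
where $h_2$ is the binary entropy.

### 2. The entropy within a valley is its Bethe entropy

Define
$$\mathcal B(V)=\sum_aS(X_a\mid V)-(w_b-1)\sum_iS(X_i\mid V).$$
Let $V_l=(J,X_1,\dots,X_{l-1})$. Then $\mathcal B(V_{n+1})=0$, and
$$\mathcal B(V_l)-\mathcal B(V_{l+1})=\sum_aI(X_a;X_l\mid V_l)-(w_b-1)\sum_iI(X_i;X_l\mid V_l).\tag{D3}$$

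Measure the distance of a check from $l$ by its nearest bit. On bounded alphabets, conditional mutual information is $O(\sqrt{\mathrm{dep}})$, by continuity of entropy and Jensen's inequality. Lemma A.1(3) therefore bounds a term at distance $d$ by $O(\lambda^{(d-1)/2})+e^{-\Omega(n)}$. There are $O(\Delta^d)$ such terms, and $\lambda\le\Delta^{-5}$. So Eq. (D3) is uniformly bounded, and the terms beyond distance $R$ contribute $O(\Delta^{-R})+o(1)$.

Consider the remaining terms for a Gibbs state on a tree rooted at $l$, with any spins held fixed. If $i$ is the parent bit of check $a$, the Markov property gives $I(X_a;X_l)=I(X_i;X_l)$. The root has $w_b$ child checks, and every other bit has $w_b-1$. The terms within distance $R$ thus sum exactly to the entropy of $X_l$.

Both sides of this identity are continuous functions of the law of the bits $A$ in $B_{R+1}(l)$. If $B_{R+t+2}(l)$ is a tree, the identity holds for the second conditional law in Eq. (D1), with $K=\{1,\dots,l-1\}$. It therefore holds for the first up to an expected error that vanishes as $n\to\infty$ and then $t\to\infty$.

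Only $o(n)$ values of $l$ lack such a neighborhood. Sum Eq. (D3) over $l$, and let $n$, $t$ and $R$ tend to infinity in that order. This gives
$$\mathcal B(J)=\sum_lS(X_l\mid V_l)+o(n)=S(X\mid J)+o(n).\tag{D4}$$

### 3. Conclusion

By (H2) and $mw_c=nw_b$,
$$S(X)=n-m+m\,h_2(p)=m\,[w_c-1+h_2(p)]-(w_b-1)n.$$
Since $S(J)=S(X)-S(X\mid J)$, Eqs. (D2) and (D4) yield
$$S(J)=m\,I_{\rm check}-(w_b-1)\,n\,I_{\rm bit}+o(n).$$
Dividing by $n$ gives Eq. (2). ∎
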